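# I-maps for Asymmetric Graphoid Structures: a Counterexample, and a Short Proof for a Corrected Basic List

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vantaggi (2003, Theorem 4) states that the directed acyclic l-graph generated by the basic list of an asymmetric graphoid is an I-map under L-separation. We show that this is false as printed: it fails for three binary variables under a coherent conditional probability.

We change the definition of one set in the basic list and give a short proof of the resulting theorem. It holds for every asymmetric graphoid on finitely many variables, every ordering and every family of logical constraints, and it does not need the intersection properties. For asymmetric graphoids without logical constraints, we also characterize the I-maps compatible with an ordering and construct a minimal one.

**Keywords**

asymmetric graphoid, directed acyclic graph, L-separation, basic list, I-map

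## 1 Introduction

A classic theorem of Verma and Pearl [10] turns a semi-graphoid and an ordering of its variables into an *I-map*, that is, a graph representing only valid independence statements. The theorem relies on symmetry, which may fail for cs-independence when events of probability zero are involved [1, 7]. For such models Vantaggi introduced L-separation [8]. In [9] she proposed a construction of I-maps from a *basic list* containing two statements for each variable.

Theorem 4 of [9] asserts that this construction always gives an I-map. **That statement is false, so what we prove is a corrected version.** The counterexample is Example 1 below. The correction replaces one conditioning set of the basic list, and leaves the hypotheses, the rule for drawing arrows and the conclusion unchanged (Theorem 1).

The only earlier argument we know for this theorem is the one in [9]. Following [10], it removes the last variable and distinguishes four cases according to its position in a statement, deriving new separation statements along the way. We use the separation hypothesis just once, to split an ancestral set into three parts. We then insert the vertices in order, with one application of contraction or of its reverse for each. Neither the intersection properties nor the graphoid properties of L-separation are used.

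The graphical step is adapted from earlier work. Passing to an ancestral set and rerouting a path at a collider are ideas of Lauritzen, Dawid, Larsen and Leimer [5], and a partition form of d-separation is used in [4]. Asymmetric separation was also studied by Moral [6] and by De Bock and de Cooman [3], who characterize it through closed sets of vertices and apply it to credal networks (see also [2, Section 8]). Our Lemma 1 is a variant of one direction of that characterization, and we prove it in full.

Sections 2 and 3 fix the notation, and Section 4 contains the lemma. Section 5 gives the counterexample, the corrected theorem and, under additional assumptions on the logical constraints, a converse.

## 2 Asymmetric independence models

Let $V$ be a finite set indexing the variables. An *independence model* $\mathcal M$ is a set of statements $A\perp B\mid C$, where $A,B,C\subseteq V$ are pairwise disjoint. The *trivial* statements, those with $A$ or $B$ empty, belong to every model. Juxtaposition denotes union, and $j$ also stands for $\{j\}$.

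Consider the following properties, for pairwise disjoint $A,B,C,Z$.

- *Decomposition:* $A\perp BZ\mid C\ \Rightarrow\ A\perp B\mid C$.
- *Weak union:* $A\perp BZ\mid C\ \Rightarrow\ A\perp B\mid ZC$.
- *Contraction:* $A\perp B\mid C$ and $A\perp Z\mid BC\ \Rightarrow\ A\perp BZ\mid C$.
- *Intersection:* $A\perp B\mid ZC$ and $A\perp Z\mid BC\ \Rightarrow\ A\perp BZ\mid C$.

The *reverse* of a property is obtained by exchanging the two sides of $\perp$ throughout. An *a-graphoid* (asymmetric graphoid) is a model closed under the four properties and their reverses. When only the first three and their reverses are required, we speak of an *a-semigraphoid*.

In an a-semigraphoid, vertices on either side of a statement may be dropped or moved into the conditioning set. Hence, for pairwise disjoint $A,B,C$,

$$
A'\perp B'\mid C',\quad A\subseteq A',\quad B\subseteq B',\quad C'\subseteq C\subseteq A'B'C'
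\quad\Longrightarrow\quad A\perp B\mid C. \tag{1}
$$

## 3 Graphical concepts

A *directed acyclic l-graph* $G$ is a directed acyclic graph on $V$ together with a family $\mathcal B$ of subsets of $V$. These subsets, called *boxes*, mark the variables tied by a logical constraint.

We write $pa(v)$, $an(v)$ and $ds(v)$ for the parents, ancestors and descendants of $v$. The last two sets include $v$. For a set $A$, we put $an(A)=\bigcup_{v\in A}an(v)$.

A *path* is a sequence of one or more distinct vertices in which consecutive vertices are joined by an arrow, in either direction. An interior vertex $u_i$ of a path is a *collider* if $u_{i-1}\to u_i\leftarrow u_{i+1}$.

## 4 The L-separation criterion

**Definition 1** ([8, 9]). *A path $u_1,\dots,u_m$ is blocked by $C$ if it has an interior vertex $u_i$ such that either*

*(a) $u_{i-1}\leftarrow u_i$ and $u_i\in C$, or*

*(b) $u_i$ is a collider and $ds(u_i)\cap C=\emptyset$.*

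*The l-graph $G$ represents $A\perp B\mid C$ (that is, $A$ is L-separated from $B$ by $C$) if $C$ blocks every path from $A$ to $B$ and*

$$
\text{no box contained in } ABC \text{ meets both } A \text{ and } B. \tag{2}
$$

*It is an I-map for $\mathcal M$ if all the statements it represents are in $\mathcal M$. An I-map is minimal if deleting any one arrow destroys this property.*

Condition (a) merges the first two cases of [9, Definition 5].

**Lemma 1.** *Let $A,B,C$ be pairwise disjoint, and suppose that $C$ blocks every path from $A$ to $B$. Then $H=an(ABC)$ is the disjoint union of sets $A'\supseteq A$, $B'\supseteq B$ and $C'\subseteq C$ such that*

*(i) no arrow goes from $B'$ to $A'$;*

*(ii) no arrow goes from $A'$ to $B'C'$.*

*Proof.* Call a step from $u$ to an adjacent vertex $v$ *free* unless $u\leftarrow v$ and $v\in C$. Call a path free if it lies in $H$ and all its steps are free. Let $A'$ be the set of vertices reached from $A$ by free paths, and put
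$$C'=C\setminus A',\qquad B'=H\setminus(A'\cup C).$$
Then $A\subseteq A'$, and a free step from $A'$ to a vertex of $H$ ends in $A'$. This gives (i) and (ii).

It remains to show that no free path goes from $A$ to $B$. Otherwise, choose such a path $\rho$ with the fewest colliders. It is blocked, but not through (a), so it has a collider $v$ with no descendant in $C$. Since $v\in H$, there is a directed path $\sigma$ from $v$ to $A\cup B$. This path lies in $H\setminus C$, so it is free in both directions.

- If $\sigma$ ends in $B$, let $w$ be the last vertex of $\sigma$ lying on $\rho$ at or before $v$. Follow $\rho$ up to $w$, and then $\sigma$.
- If $\sigma$ ends in $A$, let $w$ be the last vertex of $\sigma$ lying on $\rho$ at or after $v$. Follow $\sigma$ backwards from its end to $w$, and then $\rho$.

In both cases we get a free path from $A$ to $B$ whose colliders are colliders of $\rho$ other than $v$. This contradicts the choice of $\rho$. □

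## 5 I-maps from a basic list

Fix an ordering and label the variables $1,\dots,n$ accordingly. Put $U_j=\{1,\dots,j-1\}$. An l-graph is *compatible* with the ordering if $i\to j$ implies $i<j$.

### 5.1 The original construction

The construction of [9] uses the following sets.

- $D_j$ is a minimal subset of $U_j$ such that $j\perp U_j\setminus D_j\mid D_j$.
- $W_j$ consists of the vertices lying in at least two of $D_1,\dots,D_j$.
- $S_j$ is a maximal subset of $U_j$ such that $S_j\perp j\mid W_j$.

The statements in the first and third items form the basic list. One draws $i\to j$ for every $i\in D_j$. One also draws $i\to j$ whenever $i\in U_j\setminus S_j$ descends from a vertex of $W_j$ and is not an ancestor of $j$.

**Example 1.** Let $V=\{1,2,3\}$, with no boxes, and let the nontrivial statements of $\mathcal M$ be

$$
\{2,3\}\perp 1,\qquad 2\perp 1,\qquad 3\perp 1,\qquad 2\perp 1\mid 3,\qquad 3\perp 1\mid 2,\qquad 1\perp 2,\qquad 1\perp 3 .
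$$

*The model is an a-graphoid.* It suffices to check the properties when $A,B,Z$ are singletons and $C=\emptyset$. The only available premise for decomposition, weak union or their reverses is $\{2,3\}\perp1$, and its four consequences are listed. Each remaining property needs $2\perp1\mid3$ or $3\perp1\mid2$ as a premise. The reverse properties then conclude $\{2,3\}\perp1$. The direct ones need a second premise with $2$ and $3$ on opposite sides, and there is none.

*The generated graph is not an I-map.* For the ordering $(1,2,3)$ the sets are uniquely determined:
$$
D_1=D_2=\emptyset,\quad D_3=\{2\},\qquad W_1=W_2=W_3=\emptyset,\qquad S_1=\emptyset,\quad S_2=S_3=\{1\}.
$$
The only arrow is $2\to3$. So the graph represents $1\perp\{2,3\}$, which is not in $\mathcal M$. This disproves Theorem 4 of [9].

*The model is a cs-independence model.* Take logically independent variables $X_1,X_2,X_3$ with values in $\{0,1\}$, and let $N$ be the event $X_2=X_3=1$. Let $P_0$ be uniform on the six atoms outside $N$. Let $P_1$ be concentrated on $N$, with $P_1(X_1=1)=1/3$. The *zero-layer* $\circ(F)$ of a possible event $F$ is the least $\alpha$ with $P_\alpha(F)>0$. With $\alpha=\circ(F)$, set
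$$P(E|F)=P_\alpha(E\wedge F)/P_\alpha(F),\qquad \circ(E|F)=\circ(E\wedge F)-\circ(F).$$
This defines a coherent conditional probability [1].

Let $E,F,K$ range over the events fixing the values of $X_A,X_B,X_C$, respectively. The cs-independence statement $A\perp B\mid C$ requires $E$, and likewise $E^c$, to have the same probability and zero-layer given $F\wedge K$ as given $F^c\wedge K$ [7]. There are eighteen nontrivial statements to examine.

- The first five listed above hold, because the probabilities and zero-layers involved do not depend on the value of $X_1$.
- The last two listed hold, because all the probabilities involved equal $1/2$.
- The statements $1\perp\{2,3\}$, $1\perp2\mid3$ and $1\perp3\mid2$ fail. Indeed, $X_1=1$ has probability $1/3$ given $N$, and $1/2$ given any other value of $(X_2,X_3)$.
- The eight statements with $2$ and $3$ on opposite sides fail. When all the fixed values are $1$, we have $P(E|F\wedge K)=0<P(E|F^c\wedge K)$.

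Thus $P$ induces exactly $\mathcal M$.

**Observation 1.** On this example the argument of [9] breaks down at the start of its case 2. It passes to the reversed statement and applies case 1, which yields only $\{2,3\}\perp1$.

The defect lies in the list itself. The list contains $1\perp2$ and $1\perp3$, and any graph without boxes that represents both also represents $1\perp\{2,3\}$.

The failure does not depend on the sets $W_j$ being empty. Add a first variable $0$ and put it in the conditioning set of all seven statements. The result is again an a-graphoid, now with $W_2=W_3=\{0\}$ and $S_2=S_3=\{1\}$. Its graph has the arrows $0\to1$, $0\to2$, $0\to3$, $2\to3$, and wrongly represents $1\perp\{2,3\}\mid0$.

### 5.2 The corrected construction

We replace $W_j$ by the mirror image of $D_j$.

**Definition 2.** *A corrected basic list consists of statements of $\mathcal M$ of the form*
$$
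j\perp U_j\setminus D_j\mid D_j,\qquad\quad U_j\setminus W_j^*\perp j\mid W_j^*\qquad(j=1,\dots,n), \tag{3}
$$
*where $D_j$ and $W_j^*$ are minimal subsets of $U_j$ for which they hold.*

Such sets exist, since the choice $U_j$ makes the statements trivial.

With $W_j^*$ in place of $W_j$, the set $S_j$ becomes $U_j\setminus W_j^*$. The drawing rule of [9] then reads: draw $i\to j$ for each $i\in D_j$, and for each $i\in W_j^*$ that is not already an ancestor of $j$. In whatever order the arrows are drawn, the resulting l-graph satisfies

$$
D_j\subseteq pa(j)\quad\text{and}\quad W_j^*\subseteq an(j)\qquad\text{for all } j. \tag{4}
$$

**Theorem 1.** *Let $\mathcal M$ be an a-graphoid, or just an a-semigraphoid, and fix any ordering and any family of boxes. Every compatible l-graph $G$ satisfying (4) is an I-map for $\mathcal M$. In particular, the l-graph generated by a corrected basic list is an I-map.*

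*Proof.* Let $G$ represent $A\perp B\mid C$, and take $H,A',B',C'$ from Lemma 1. Write $A_j,B_j,C_j$ for the intersections of $A',B',C'$ with $U_j$. We prove by induction that
$$
A_j\perp B_j\mid C_j\qquad(j=1,\dots,n+1). \tag{5}
$$
For $j=1$ this is trivial. Assume it for some $j\le n$. If $j\notin H$, the three sets do not change. Otherwise all the ancestors of $j$ lie in $H$, and there are two cases.

1. *$j\in A'$.* By (4) and (i), $D_j\subseteq A_jC_j$. So (1), applied to the first statement of (3), gives $j\perp B_j\mid A_jC_j$. Reverse contraction with (5) gives $(A_j\cup j)\perp B_j\mid C_j$.

2. *$j\in B'C'$.* By (ii), no ancestor of $j$ lies in $A'$, so $W_j^*\subseteq B_jC_j$ by (4). So (1), applied to the second statement of (3), gives $A_j\perp j\mid B_jC_j$. Contraction with (5) gives $A_j\perp (B_j\cup j)\mid C_j$. If $j\in C'$, weak union then moves $j$ into the conditioning set.

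This proves (5) for $j+1$. At $j=n+1$ we have $A'\perp B'\mid C'$, and (1) gives $A\perp B\mid C$. □

Deleting arrows for as long as the graph remains an I-map now gives a minimal I-map compatible with the ordering, for any family of boxes.

**Example 1 (continued).** Here $W_1^*=W_2^*=\emptyset$ and $W_3^*=\{1,2\}$. The corrected graph is $1\to3\leftarrow2$. The nontrivial statements it represents are $1\perp2$ and $2\perp1$, and both are in $\mathcal M$.

### 5.3 Necessity and minimality

The proof of the corrected theorem is complete. We now show that, under the assumptions below, the correction demands no more than is necessary.

Let $G^*$ be the l-graph generated by the corrected list in the following order. Treat $j=1,\dots,n$ in turn. For each $j$, first draw the arrows from $D_j$, and then test the vertices of $W_j^*$ in decreasing order.

**Theorem 2.** *Let $\mathcal M$ be an a-graphoid and $G$ an l-graph compatible with the ordering.*

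*(a) Suppose that every statement of $\mathcal M$ satisfies (2), and that $D_j\subseteq pa(j)$ for all $j$. Then $G$ is an I-map if and only if $W_j^*\subseteq an(j)$ for all $j$.*

*(b) Suppose that there are no boxes. Then $G$ is an I-map if and only if (4) holds. Moreover, $G^*$ is a minimal I-map.*

*Proof.* Sufficiency is Theorem 1 in both parts. For necessity, we first show that $G$ represents
$$
j\perp U_j\setminus pa(j)\mid pa(j)\qquad\text{and}\qquad U_j\setminus an(j)\perp j\mid U_j\cap an(j). \tag{6}
$$

Suppose that a path with both ends in $U_{j+1}$ leaves that set. Its largest vertex is then a collider with no descendant in $U_j$, so every subset of $U_j$ blocks it. Hence only paths inside $U_{j+1}$ need attention.

Such a path from $j$ to $U_j\setminus pa(j)$ starts with $j\leftarrow p$, and $pa(j)$ blocks it at $p$. On such a path from $U_j\setminus an(j)$ to $j$, let $v$ be the first vertex in $an(j)$ and $u$ its predecessor. Then $u\leftarrow v$, so $v<u\le j$, and $U_j\cap an(j)$ blocks the path at $v$.

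Condition (2) is vacuous in (b). In (a), a box $L$ violating it for a statement of (6) would satisfy $j\in L\subseteq U_{j+1}$. Since the first statement of (3) satisfies (2), we get $L\setminus j\subseteq D_j\subseteq pa(j)$. So $L$ misses the side opposite to $j$ in both statements, a contradiction.

Thus, if $G$ is an I-map, the statements (6) are in $\mathcal M$.

Next, let $Q\subseteq U_j$ satisfy $j\perp U_j\setminus Q\mid Q$. By (1) and (3), we also have $j\perp Q\setminus D_j\mid U_j\setminus(Q\setminus D_j)$. Intersection gives
$$j\perp U_j\setminus(Q\cap D_j)\mid Q\cap D_j,$$
so $D_j\subseteq Q$ by minimality. With the sides exchanged, the same argument shows that $U_j\setminus Q\perp j\mid Q$ implies $W_j^*\subseteq Q$. Applying these two facts to (6) gives (4).

Finally, suppose that there are no boxes, and delete an arrow $i\to j$ from $G^*$. If $i\in D_j$, the first inclusion in (4) fails. Otherwise $i\in W_j^*$, and $i$ was not an ancestor of $j$ just before this arrow was drawn. Every later arrow starts before $i$ or ends after $j$, so none lies on a directed path from $i$ to $j$. Hence the second inclusion fails after the deletion. In both cases the graph is no longer an I-map. □

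**Observation 2.** The graph of [9] always has $D_j\subseteq pa(j)$. So, for a-graphoids whose statements satisfy (2), Theorem 1 covers every instance in which the printed theorem is true.

**Observation 3.** For a symmetric graphoid, $G^*$ has only the arrows from the sets $D_j$. Indeed, by [10, Theorem 2], the graph with $pa(j)=D_j$ is an I-map under d-separation. L-separation implies d-separation, so Theorem 2(b) shows that $W_j^*\subseteq an(j)$ already holds in that graph.

## 6 Conclusions

The basic list of [9] does not always generate an I-map, even for a cs-independence model with a-graphoid structure. It does so once its second statement is taken to be the mirror image of the first. The proof then consists of one partition lemma and an induction with two cases, and it applies to all a-semigraphoids, orderings and logical constraints.

For a-graphoids without logical constraints, the two statements describe the compatible I-maps exactly: the first says which vertices must be parents, and the second which must be ancestors. We do not claim this characterization, or the minimality of $G^*$, for arbitrary families of boxes.
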